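\documentclass[11pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[authoryear]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\def\cF{{\mathcal F}}
\def\cI{{\mathcal I}}
\def\cO{{\mathcal O}}
\def\cT{{\mathcal T}}
\def\E{\mathsf{E}}
\def\P{\mathsf{P}}
\def\R{\mathbb{R}}
\def\eps{\varepsilon}
\def\ind{\mathbf{1}}
\def\bs{\bar\sigma}
\numberwithin{equation}{section}

\title[A non-H\"older exercise boundary]{The American put when the interest rate can turn negative: a critical rate and a non-H\"older exercise boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider the finite-maturity American put on a Black and Scholes stock without dividends. The short rate is a non-degenerate diffusion with Lipschitz coefficients which can become negative, and its correlation with the stock is $\rho\in(-1,1)$. We show that the critical stock price $b(t,r)$ is positive exactly when $r$ exceeds a strictly positive critical rate $a(t)$. We prove that $b$ is jointly continuous, which Cai, De Angelis and Palczewski left open, and that on the curve $r=a(t)$ it is not H\"older continuous of any order in either variable. In the Vasicek model we obtain, for every $\rho$, the equivalent $b(t,a(t)+h)\sim K\exp\big(-m(t)-\Sigma(t)\sqrt{2\log(1/h)}\big)$, where $\Sigma$ is explicit and $m$ is explicit in terms of $a$. It follows that in this model the boundary is not monotone in the correlation, and that approximating it uniformly by splines on an equally spaced grid takes a super-polynomial number of nodes.
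\end{abstract}

\maketitle

\section{Introduction}

Exercising an American put early means giving up insurance in return for interest on the strike. If the rate is constant and the stock pays no dividends, the exchange is worthwhile at low stock prices when the rate is positive, and it is never worthwhile otherwise. We study the transition between these two regimes when the rate is a diffusion that can cross zero, as in the Vasicek model.

Our starting point is the work of \citet{CDP}. They prove that the option value is continuously differentiable and that the exercise region is bounded by a surface. The surface can be described by a rate $c(t,x)$ above which one exercises, or by a stock price $b(t,r)$ below which one exercises. They establish joint continuity of $c$. For $b$, which is the function they compute, they leave joint continuity open and mention the possibility of a jump at $r=0$.

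Our first contribution locates the transition, for all the models of that paper in which the rate can be negative and does not reach the ends of its state space. The transition does not occur at zero. There is a \emph{critical rate} $a(t)>0$, determined by the rate dynamics and the maturity alone, such that for $r\le a(t)$ the put is held however low the stock price is. This corrects the assertion in \citet[Prop.~3.4]{CDP} that $b(t,r)>0$ for all $r>0$. We then show that $b$ is jointly continuous, and locally Lipschitz away from the curve $r=a(t)$.

Our second and main contribution is a lower bound which shows how little this can be improved on the curve. If $\sigma$ is the stock volatility, then for small $h>0$
\[
C^{-1}e^{-\sigma\sqrt{2(T-t)\log(1/h)}}\le b(t,a(t)+h)\le C\,e^{-\sigma\sqrt{2(1-\rho^2)(T-t)\log(1/h)}},
\]
and the same holds for $b(t+h,a(t))$. So the boundary leaves zero faster than every power of $h$. Both exponents are attained. In the Vasicek model we find the exact equivalent, including the multiplicative constant, for every $\rho\in(-1,1)$. The variance in the exponent differs from the one in the European put formula: of the forward price's exposure to the rate noise, only the negative part contributes.

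These results bear on the numerical study in \citet{CDP}, which uses the Vasicek model. To approximate $b(t,\cdot)$ within $\eps$ by splines of fixed degree on an equally spaced grid, the logarithm of the number of nodes must be of order $\log^2(1/\eps)$. Moreover, the increase of the boundary with $\rho$ that is reported there is reversed near the critical rate when $\rho<0$.

Exercise regions under Vasicek rates were also studied by \citet{DT}, who derive an integral equation, and by \citet{BR}, who show that negative rates can produce non-standard continuation regions. The critical rate solves the problem of optimally stopping the discount factor. An infinite-horizon relative of that problem appears in \citet{Eis}. We are not aware of earlier results on how the exercise boundary vanishes at the critical rate.

Continuity of multi-dimensional stopping boundaries is treated by \citet{Pes} and \citet{CDP2}, Lipschitz continuity by \citet{DS}, and higher regularity for multi-asset options by \citet{LS}. Our Lipschitz estimates are of the kind one expects from that literature. Our concern is the edge of the surface, where $\log b=-\infty$ and interior estimates degenerate. For a constant rate, square roots of logarithms are familiar from the behaviour near maturity \citep{BBRS} and from the formal small-rate analysis of \citet{Kne}. The closest recent results concern the Heston model near zero variance \citep{JKO,KJO}. In particular \citet{KJO} obtain exact equivalents for the perpetual put, and in some regimes a non-H\"older tangent. There the diffusion degenerates. Here the pair formed by the rate and the log-price is non-degenerate, and the singularity comes from a large deviation of the stock along paths on which the option stays alive.

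The proofs are probabilistic. We compare both the cost and the benefit of waiting with the expected waiting time. This is in the spirit of \citet{DS}, and uses the quadratic test functions and Hopf barriers that are standard for obstacle problems. The benefit is a call payoff collected only if the rate stays below a moving barrier. We estimate it from above by a martingale inequality and from below by a Cameron--Martin shift. The two estimates match once a suitable function of the rate is added to the log-price.

Section \ref{sec:form} sets up the problem and Section \ref{sec:main} states the results. Section \ref{sec:num} draws the numerical consequences. The critical rate is studied in Section \ref{sec:a}, the boundary above it in Section \ref{sec:lip}, and the asymptotics in Section \ref{sec:asy}. An appendix contains a survival estimate.

\section{Problem formulation}\label{sec:form}

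Let $W$ and $Z$ be independent Brownian motions under the pricing measure $\P$, with augmented filtration $(\cF_s)$. Fix $T,K,\sigma>0$ and $\rho\in(-1,1)$. Put $\bs:=\sigma\sqrt{1-\rho^2}$ and define $B$ by $\sigma B=\rho\sigma W+\bs Z$. The stock price and the short rate solve
\begin{equation}\label{eq:sde}
dX_s=r_sX_s\,ds+\sigma X_s\,dB_s,\qquad dr_s=\alpha(r_s)\,ds+\beta(r_s)\,dW_s .
\end{equation}
Initial values are shown as superscripts when needed. We write
\[
D^r_s:=e^{-\int_0^s r^r_q\,dq},\qquad M_s:=e^{\sigma B_s-\sigma^2s/2},
\]
so that $D^r_sX^{r,x}_s=xM_s$ and $r\mapsto D^r_s$ is non-increasing. The next assumption is in force throughout.

\begin{assumption}\label{ass}
The rate lives in $\cI=(\underline r,\overline r)$, where $-\infty\le\underline r<0<\overline r\le\infty$, and neither endpoint is attainable. The functions $\alpha,\beta$ are Lipschitz and $C^1$ on $\cI$, with $\beta>0$. For some $p_0>2$ we have $\E[\sup_{s\le T}(D^r_s)^{p_0}]<\infty$ for all $r\in\cI$.
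\end{assumption}

This is the case $\underline r<0$ of Assumptions 2.1(ii) and 3.8 in \citet{CDP}. It excludes the CIR model. It includes the Vasicek model, in which $\cI=\R$ and
\begin{equation}\label{eq:vas}
dr_s=\kappa(\theta-r_s)\,ds+\beta\,dW_s,\qquad \kappa,\beta>0,\quad\theta\in\R .
\end{equation}

On $\cO:=[0,T)\times\cI\times(0,\infty)$ the value of the put is
\[
v(t,r,x):=\sup_{\tau\le T-t}\E\big[D^r_\tau(K-X^{r,x}_\tau)^+\big],
\]
where $\tau$ ranges over stopping times. The function $v$ is strictly positive, non-increasing in each variable and locally Lipschitz on $\cO$ \citep[Props.~3.1, 3.3(ii) and 5.1]{CDP}. Set $u:=v-(K-x)\ge0$. Put-call parity and optional sampling give
\begin{equation}\label{eq:u}
u(t,r,x)=\sup_{\tau\le T-t}\Big\{K\big(\E[D^r_\tau]-1\big)+\E\big[(xM_\tau-KD^r_\tau)^+\big]\Big\}.
\end{equation}
In particular $u$ is non-decreasing in $x$. The two parametrisations of the exercise boundary are
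\[
b(t,r):=\sup\{x>0:u(t,r,x)=0\},\qquad c(t,x):=\inf\{r\in\cI:u(t,r,x)=0\},
\]
with $\sup\varnothing=0$ and $\inf\varnothing=\overline r$. Thus $u(t,r,x)=0$ if and only if $x\le b(t,r)$. The function $b$ has values in $[0,K)$, is non-decreasing in both variables and is upper semicontinuous.

By the general theory \citep[App.~D]{KS}, the stopping time
\[
\tau_*=\tau_*(t,r,x):=\inf\{s\ge0:X_s\le b(t+s,r_s)\}\wedge(T-t)
\]
is optimal. The process $D_s\big(K+u(t+s,r_s,X_s)\big)$, which is the discounted option value plus $xM_s$, is a supermartingale, and a martingale up to $\tau_*$. We split the optimal value in \eqref{eq:u} as
\begin{equation}\label{eq:Psi}
u(t,r,x)=K\big(\E[D^r_{\tau_*}]-1\big)+\Psi(t,r,x),\qquad \Psi(t,r,x):=\E\big[(xM_{\tau_*}-KD^r_{\tau_*})^+\big],
\end{equation}
and put $\Psi(T,r,x):=(x-K)^+$. We have $0\le\Psi\le x$. Since $b<K$, only the event $\{\tau_*=T-t\}$ contributes to $\Psi$.

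Dropping the last term in \eqref{eq:u} leads to a problem for the rate alone:
\[
w(t,r):=\sup_{\tau\le T-t}\E[D^r_\tau]-1,\qquad a(t):=\inf\{r\in\cI:w(t,r)=0\},\qquad t<T.
\]
We call $a$ the \emph{critical rate} and set $a(T):=0$. It does not depend on $K$, $\sigma$ or $\rho$. From \eqref{eq:u},
\begin{equation}\label{eq:uw}
Kw(t,r)\le u(t,r,x)\le Kw(t,r)+x .
\end{equation}
Hence $w\ge0$ is continuous and non-increasing in both variables. It follows that $a$ is non-increasing on $[0,T)$, that $\{w=0\}=\{r\ge a(t)\}$, and that
\[
\tau_0(t,r):=\inf\{s\ge0:r^r_s\ge a(t+s)\}\wedge(T-t)
\]
is optimal for $w(t,r)$.

\medskip
\noindent\textbf{Notation.} We set $\cT:=\{t\in[0,T):a(t)<\overline r\}$ and
\[
\lambda(h):=\sqrt{2\log(1/h)},\qquad F(r):=\int_0^r\frac{dy}{\beta(y)},\qquad \mu:=\frac\alpha\beta-\frac{\beta'}2 .
\]
By It\^o's formula,
\begin{equation}\label{eq:lamp}
dF(r_s)=\mu(r_s)\,ds+dW_s .
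\end{equation}
The symbol $\sim$ means that a ratio tends to one, and $\asymp$ that it stays between two positive constants. The letters $C$ and $C_\eps$ denote positive constants which may change from line to line.

\section{Main results}\label{sec:main}

Sections \ref{sec:m1} and \ref{sec:m2} concern all models satisfying Assumption \ref{ass}. Section \ref{sec:m3} specialises to \eqref{eq:vas}.

\subsection{The critical rate and continuity of the boundary}\label{sec:m1}

At a small positive rate, waiting costs little interest and keeps open the chance that the rate becomes negative. That chance is worth more than the interest even if the stock is worthless.

\begin{theorem}\label{thm:cont}
Under Assumption \ref{ass} the following hold.
\begin{itemize}
\item[(i)] We have $a(t)>0$ for $t<T$ and $a(T-)=0$. The set $\cT$ is a non-empty interval with right endpoint $T$, equal to $[0,T)$ if $\overline r=\infty$. For $t<t'$ in a compact subinterval of $\cT$ we have $a(t)-a(t')\asymp t'-t$.
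\item[(ii)] We have $b(t,r)>0$ if and only if $r>a(t)$. In particular $c(t,0+)=a(t)$.
\item[(iii)] The function $b$ is continuous on $[0,T)\times\cI$ and locally Lipschitz on $\{r\ne a(t)\}$.
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:end}.
\end{proof}

\begin{remark}
\citet[Prop.~3.3(iii)]{CDP} prove that $c(t,0+)=0$ when the rate is non-negative. Their Proposition 3.4, given without proof, asserts that $b(t,r)>0$ for $r>0$ with no such restriction. By (i) and (ii), that assertion fails at every $t<T$ in every model considered here. The facts quoted in Section \ref{sec:form} do not depend on it.
\end{remark}

\subsection{Failure of H\"older continuity}\label{sec:m2}

For $t\in\cT$ we have $b(t,a(t))=0$. In the next two theorems $b_h$ stands for either of the increments
\[
b(t,a(t)+h),\qquad b(t+h,a(t)).
\]

\begin{theorem}\label{thm:gen}
Let Assumption \ref{ass} hold and let $t\in\cT$. There is $C$ such that, for all small $h>0$,
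\begin{equation}\label{eq:two}
C^{-1}e^{-\sigma\sqrt{T-t}\,\lambda(h)}\le b_h\le C\,e^{-\bs\sqrt{T-t}\,\lambda(h)} .
\end{equation}
In particular $b_h/h^\nu\to\infty$ as $h\downarrow0$ for every $\nu>0$. Both bounds are attained:
\begin{itemize}
\item[(i)] If $\rho\le0$ and $\underline r>-\infty$, then $b_h\asymp e^{-\sigma\sqrt{T-t}\,\lambda(h)}$.
\item[(ii)] If $\rho\ge0$ and $r\mapsto r-\rho\sigma\mu(r)$ is non-decreasing, then
\[
b_h\sim K\exp\Big(\rho\sigma F(a(t))-\int_t^T\Big[a(s)-\rho\sigma\mu(a(s))-\frac{\sigma^2}2\Big]ds-\bs\sqrt{T-t}\,\lambda(h)\Big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
See Section \ref{sec:end}.
\end{proof}

For $\rho=0$, part (ii) applies to every model. The model with $\alpha(r)=\kappa(\theta-r)$ and $\beta(r)=\beta_0(r-\underline r)$ on $(\underline r,\infty)$, where $\kappa,\beta_0>0$ and $\theta>\underline r$, falls under (i) for every $\rho\le0$ and under (ii) for every $\rho\ge0$.

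\subsection{Exact asymptotics in the Vasicek model}\label{sec:m3}

In the model \eqref{eq:vas}, let $g(s):=(1-e^{-\kappa(T-s)})/\kappa$ and define
\begin{equation}\label{eq:gam}
\gamma:=\min\Big\{g,-\frac{\rho\sigma}\beta\Big\},\qquad f:=\min\{\rho\sigma+\beta g,0\},\qquad \chi:=\Big(1+\frac{\kappa\rho\sigma}{\beta}\Big)\ind_{\{\rho\sigma+\beta g>0\}} .
\end{equation}

\begin{theorem}\label{thm:vas}
In the Vasicek model, for every $\rho\in(-1,1)$ and $t\in[0,T)$,
\[
b_h\sim K\exp\big(-m(t)-\Sigma(t)\lambda(h)\big)\qquad\text{as }h\downarrow0,
\]
where $\Sigma(t)>0$ and $m(t)$ are given by
\begin{align}
\Sigma(t)^2&=\sigma^2(1-\rho^2)(T-t)+\int_t^T\min\{\rho\sigma+\beta g(s),0\}^2\,ds,\label{eq:Sig}\\
m(t)&=\gamma(t)a(t)+\int_t^T\Big[\chi(s)a(s)+\kappa\theta\gamma(s)-\beta g(s)f(s)-\frac{\sigma^2}2\Big]ds .\label{eq:m}
\end{align}
\end{theorem}
\begin{proof}
See Section \ref{sec:end}.
\end{proof}

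The forward price of the stock has exposure $\rho\sigma+\beta g$ to $W$, and the variance in the European put formula is \eqref{eq:Sig} with this exposure in place of the minimum. The minimum has a simple explanation. Where the exposure is positive, the shocks that lift the forward price also lift the rate, and the option is exercised before the stock recovers. For $\rho>0$ this removes the fraction $\rho^2$ of the stock's variance, however small $\beta$ is.

\begin{remark}\label{rem:conc}
In the Vasicek model $D^r_\tau$ is convex in $r$, so $(KD^r_\tau-xM_\tau)^+$ and $u$ are convex in $(r,x)$. The zero set of $u(t,\cdot,\cdot)$ is then convex, and $b(t,\cdot)$ is concave on $[a(t),\infty)$. Hence $\sup_r\big(b(t,r+h)-b(t,r)\big)=b(t,a(t)+h)$, and Theorem \ref{thm:vas} gives the exact modulus of continuity of $b(t,\cdot)$ on $\R$.
\end{remark}

\section{Consequences for numerical analysis}\label{sec:num}

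\subsection{Approximation on a grid}

\citet[Sec.~4]{CDP} store $b$ on a grid and interpolate it by piecewise cubics. For their parameters $T=1$, $\sigma=0.4$ and $\rho=0.5$ we have $\Sigma(0)^2=0.12$, and the factor $e^{-\Sigma(0)\lambda(h)}$ is still about $0.05$ at $h=10^{-16}$. This suggests that a computed boundary will appear to jump. The precise obstruction is as follows.

\begin{corollary}\label{cor:grid}
Let $t\in\cT$ and let $J\subset\cI$ be a compact interval with $a(t)$ in its interior. Suppose that $\pi$ is continuous on $J$, is a polynomial of degree at most $d\ge1$ on each of $k$ equal subintervals, and satisfies $\sup_J|\pi-b(t,\cdot)|\le\eps$. Then, as $\eps\downarrow0$,
\[
\log(kd^2)\ge(1-o(1))\,\frac{\log^2(1/\eps)}{2\sigma^2(T-t)} .
\]
In the Vasicek model $\sigma^2(T-t)$ can be replaced by $\Sigma(t)^2$, and piecewise linear interpolation then attains the bound.
\end{corollary}
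\begin{proof}
Markov's inequality for polynomials gives $|\pi'|\le2d^2k(K+\eps)/|J|$. Choose $h$ so that the left-hand side of \eqref{eq:two} equals $3\eps$. Since $b(t,a(t))=0$,
\[
\eps\le\pi(a(t)+h)-\pi(a(t))\le Ckd^2h .
\]
The claim follows from $\log(1/h)\sim\log^2(1/\eps)/(2\sigma^2(T-t))$. In the Vasicek model use Theorem \ref{thm:vas} in place of \eqref{eq:two}. By Remark \ref{rem:conc}, linear interpolation has error at most $b(t,a(t)+|J|/k)$, which gives the last assertion.
\end{proof}

The corollary concerns the boundary on an equally spaced grid. It does not restrict graded grids or the accuracy of computed prices.

\subsection{Sensitivity to the correlation}

The experiments in \citet[Sec.~4.2]{CDP} show a boundary that rises with $\rho\in\{-0.8,0,0.8\}$. Near the critical rate, zero correlation gives the lowest of the three. We indicate the dependence on $\rho$ by a superscript.

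\begin{corollary}\label{cor:rho}
In the Vasicek model, for $t<T$,
\[
\lim_{h\downarrow0}\frac{b^{\rho_1}(t,a(t)+h)}{b^{\rho_2}(t,a(t)+h)}=
\begin{cases}\infty,&-1<\rho_1<\rho_2\le0,\\ 0,&0\le\rho_1<\rho_2<1.\end{cases}
\]
Thus, whatever the other parameters, there are states at which neither the boundary nor the option value is monotone in $\rho$.
\end{corollary}
\begin{proof}
For $\rho\ge0$ we have $\Sigma(t)^2=\sigma^2(1-\rho^2)(T-t)$. For $\rho\le0$ put $z=|\rho|\sigma$. Then
\[
\Sigma(t)^2=\int_t^T\Big[\sigma^2-z^2+\big((z-\beta g(s))^+\big)^2\Big]ds,
\]
and the integrand has $z$-derivative $-2\min\{z,\beta g(s)\}$. So $\Sigma(t)$ is strictly decreasing in $|\rho|$ on each side of zero, and Theorem \ref{thm:vas} gives the limits. Now fix $\rho_-<0<\rho_+$ and take $r>a(t)$ close to $a(t)$. There is $x$ with $b^0(t,r)<x<\min\{b^{\rho_-}(t,r),b^{\rho_+}(t,r)\}$, and at $(t,r,x)$ we have $v^0>K-x=v^{\rho_-}=v^{\rho_+}$.
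\end{proof}

\section{Properties of the critical rate}\label{sec:a}

We begin with two estimates that hold uniformly over stopping times.

\begin{lemma}\label{lem:loc}
Let $\xi$ be an It\^o process in $\R^d$ and let $\zeta:=\inf\{s\ge0:|\xi_s-\xi_0|\ge\eps\}$. Suppose that the coefficients of $\xi$ are bounded by $A$ up to $\zeta$. There is $C=C(d,A,\eps,T)$ such that every stopping time $\tau\le T$ satisfies
\[
\P(\zeta\le\tau)+\E[\tau]\le C\,\E[\tau\wedge\zeta].
\]
\end{lemma}
\begin{proof}
It\^o's formula gives $\eps^2\P(\zeta\le\tau)\le\E|\xi_{\tau\wedge\zeta}-\xi_0|^2\le C\E[\tau\wedge\zeta]$. Also $\E[\tau]\le\E[\tau\wedge\zeta]+T\P(\zeta\le\tau)$.
\end{proof}

Whenever we apply the lemma to a rate started in a compact interval $J\subset\cI$, the radius $\eps$ is taken so small that the closed $\eps$-neighbourhood of $J$ lies in $\cI$.

\begin{lemma}\label{lem:disc}
For each compact interval $J\subset\cI$ there is $C$ such that, for $r<r+h$ in $J$ and every stopping time $\tau\le T$,
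\[
C^{-1}h\,\E[\tau]\le\E\big[D^r_\tau-D^{r+h}_\tau\big]\le Ch\,\E[\tau].
\]
\end{lemma}
\begin{proof}
The difference $r^{r+h}-r^r$ solves a linear equation whose coefficients are difference quotients of $\alpha$ and $\beta$. Hence it equals $he^{\ell}$, where $\ell$ is an It\^o process with bounded coefficients and $\ell_0=0$. Therefore
\[
D^r_\tau-D^{r+h}_\tau=D^r_\tau\Big(1-\exp\Big(-h\int_0^\tau e^{\ell_s}ds\Big)\Big).
\]
Define $\zeta$ as in Lemma \ref{lem:loc} for $\xi=(r^r,r^{r+h},\ell)$, and put $\eta:=\tau\wedge\zeta$.

Since $h\eta$ is bounded, the right-hand side is at least $C^{-1}h\eta D^r_\tau$. With $R:=\max J+\eps$, the strong Markov property gives $\E[D^r_\tau\mid\cF_\eta]\ge D^r_\eta\,\E[\inf_{s\le T}D^R_s]\ge C^{-1}$. The lower bound now follows from Lemma \ref{lem:loc}.

On $\{\tau<\zeta\}$ the right-hand side is at most $Ch\tau$. On $\{\zeta\le\tau\}$ it is at most $hT\sup_{s\le T}D^r_s\,\sup_{s\le T}e^{\ell_s}$. On that event the conditional expectation of this bound given $\cF_\zeta$ is at most $Ch$, by the Cauchy--Schwarz inequality and Assumption \ref{ass}. Lemma \ref{lem:loc} gives the upper bound.
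\end{proof}

\begin{proposition}\label{prop:a}
We have $a>0$ on $[0,T)$ and $a(T-)=0$. If $\overline r=\infty$, then $a$ is finite. For each $R\in(0,\overline r)$ the function $a\wedge R$ is locally Lipschitz on $[0,T)$.
\end{proposition}
\begin{proof}
\emph{Positivity.} Start the rate at $0$ and let $\tau$ be its exit time from $(-2\delta,\delta)$, capped at $T-t$. As $\delta\downarrow0$, It\^o's formula for $r^2$ gives $\E[\tau]=O(\delta^2)$. Hence $\P(\tau=T-t)=O(\delta^2)$ and $\E[r_\tau]=O(\delta^2)$. So $r_\tau$ equals $\delta$ with probability $\frac23+O(\delta)$ and $-2\delta$ with probability $\frac13+O(\delta)$. It\^o's formula for $r^3$ then yields
\[
-2\delta^3+O(\delta^4)=\E[r_\tau^3]=3\beta(0)^2\,\E\int_0^\tau r_s\,ds+O(\delta^4).
\]
For small $\delta$ we get $w(t,0)\ge-\E\int_0^\tau r_s\,ds>0$. By continuity of $w$, $a(t)>0$.

\emph{Upper bounds.} Let $0<\eps<r$ with $r+\eps<\overline r$, and suppose that
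\begin{equation}\label{eq:bar}
\frac{w(t,0)}{\eps^2}\sup_{|y-r|\le\eps}\big(\beta(y)^2+2\eps|\alpha(y)|\big)\le r-\eps .
\end{equation}
Put $\phi(y):=1+w(t,0)(y-r)^2/\eps^2$ and let $\zeta$ be the exit time of $r^r$ from $(r-\eps,r+\eps)$. By \eqref{eq:bar}, $D_s\phi(r_s)$ is a supermartingale up to $\zeta$. For $\tau\le T-t$, the strong Markov property and the monotonicity of $w$ give
\[
\E[D_\tau]\le\E\big[D_{\tau\wedge\zeta}\big(1+w(t,0)\ind_{\{\zeta\le\tau\}}\big)\big]\le\E\big[D_{\tau\wedge\zeta}\phi(r_{\tau\wedge\zeta})\big]\le1 .
\]
So \eqref{eq:bar} implies $a(t)\le r$. As $t\uparrow T$ we have $w(t,0)\le\E[\sup_{s\le T-t}D^0_s]-1\to0$, and therefore $a(T-)=0$. If $\overline r=\infty$, then \eqref{eq:bar} holds for large $r$ and $\eps=r/2$, because $\alpha$ and $\beta$ grow at most linearly.

\emph{Lipschitz continuity.} Let $t<t'\le T'<T$ and suppose that $a(t')<r<a(t)\wedge R$. Choose $\tau\le T-t$ with $\E[D^r_\tau]>1$, and put $\tau':=\tau\wedge(T-t')$. Since $w(t',a(t'))=0$, Lemma \ref{lem:disc} on $[0,R]$ gives
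\[
\E[D^r_{\tau'}]\le1-C^{-1}(r-a(t'))\,\E[\tau'].
\]
Define $\zeta$ as in Lemma \ref{lem:loc} for $\xi_s=(s,r_s)$ and a radius $\eps<T-T'$. Then $\{\tau>\tau'\}\subset\{\zeta\le\tau'\}$. Conditioning on $\cF_\zeta$, we obtain
\[
\E[D^r_\tau-D^r_{\tau'}]\le(t'-t)\,\E\Big[\ind_{\{\zeta\le\tau'\}}\sup_{s\le T}|r_s|D^r_s\Big]\le C(t'-t)\,\P(\zeta\le\tau')\le C(t'-t)\,\E[\tau'] .
\]
Adding the two estimates and using $\E[D^r_\tau]>1$ shows that $r-a(t')\le C(t'-t)$. Let $r\uparrow a(t)\wedge R$.
\end{proof}

In particular $a$ is continuous on $\cT\cup\{T\}$. The next lemma says that a rate started at distance $h$ below $a$ has a chance of order at least $h$ to follow $a$ closely until maturity without touching it.

\begin{lemma}\label{lem:hopf}
Let $\cT_0\subset\cT$ be a compact interval and let $0<\eps<|\underline r|$. There are $C_\eps,d_\eps>0$ with the following property. For $t\in\cT_0$ and $0<h<d_\eps$, start the rate at $a(t)-h$ and define
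\[
G:=\big\{a(t+s)-\eps<r_s<a(t+s)\text{ for all }s\le T-t,\ \ r_{T-t}\le-d_\eps\big\}.
\]
Then $\P(G)\ge d_\eps h$ and $\E[\tau_0(t,a(t)-h)]\le C_\eps h$.
\end{lemma}

The proof is in Appendix \ref{app}. As a first application we bound the speed of $a$ from below.

\begin{proposition}\label{prop:speed}
For each compact interval $\cT_0\subset\cT$ there is $C$ such that $a(t-k)-a(t)\ge C^{-1}k$ whenever $t-k<t$ both lie in $\cT_0$.
\end{proposition}
\begin{proof}
It suffices to treat small $k$. Fix $\eps$ in Lemma \ref{lem:hopf}, write $\tau_0=\tau_0(t,a(t)-h)$ and put $\tau:=\tau_0+k\ind_G$. On $G$ we have $\tau_0=T-t$. So $\tau$ is a stopping time with $\tau\le T-t+k$ and $\E[\tau]\le2\E[\tau_0]\le Ch$. For $y\in[-\eps,-d_\eps]$ and small $k$,
\[
\E[D^y_k]-1\ge-\int_0^k\E[r^y_s]\,ds\ge d_\eps k/2 .
\]
Also $\E[D_{\tau_0}^{a(t)-h}]\ge1$, and $D_{T-t}^{a(t)-h}$ is bounded below on $G$. The Markov property gives $\E[D^{a(t)-h}_\tau]\ge1+C^{-1}hk$. By Lemma \ref{lem:disc},
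\[
w(t-k,a(t)+h)\ge C^{-1}hk-Ch^2 .
\]
The right-hand side is positive when $h$ is a sufficiently small fixed multiple of $k$.
\end{proof}

\section{The boundary above the critical rate}\label{sec:lip}

If it is optimal to wait at a rate above $a(t)$, then the term $\Psi$ in \eqref{eq:Psi} must pay for the excess interest. To quantify this, let
\[
Q_\eps(t,r,x):=\big\{(t',r',x'):\ t\le t'\le(t+\eps)\wedge T,\ |r'-r|\le\eps,\ |\log(x'/x)|\le\eps\big\}.
\]
In this section $\zeta$ is the exit time of Lemma \ref{lem:loc} for $\xi_s=(s,r_s,\log X_s)$, whose coefficients do not depend on $x$. If $xe^\eps\le K$ or $\eps\le T-t$, then $X_{\tau_*}\le K$ on $\{\tau_*<\zeta\}$. In either case the strong Markov property gives
\begin{equation}\label{eq:markov}
\Psi(t,r,x)=\E\big[\ind_{\{\zeta\le\tau_*\}}D_\zeta\Psi(t+\zeta,r_\zeta,X_\zeta)\big].
\end{equation}

\begin{lemma}\label{lem:wait}
Let $J\subset\cI$ be a compact interval and let $\eps>0$ be small. Suppose that $t<T$, that $a(t)<r$ both lie in $J$, and that $x>b(t,r)$. Then
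\begin{equation}\label{eq:w1}
\Psi(t,r,x)\ge C^{-1}(r-a(t))\,\E[\tau_*]>0 .
\end{equation}
If also $xe^\eps\le K$, then
\begin{equation}\label{eq:w2}
r-a(t)\le C_\eps\sup_{Q_\eps(t,r,x)}\Psi .
\end{equation}
The constants do not depend on $(t,r,x)$.
\end{lemma}
\begin{proof}
The set $\{u>0\}$ is open, so $\tau_*>0$. Since $w(t,a(t))=0$, Lemma \ref{lem:disc} gives $\E[D^r_{\tau_*}]-1\le-C^{-1}(r-a(t))\E[\tau_*]$. Inserting this in \eqref{eq:Psi} and using $u>0$ proves \eqref{eq:w1}. By \eqref{eq:markov} and Lemma \ref{lem:loc}, $\Psi(t,r,x)\le C_\eps\E[\tau_*]\sup_{Q_\eps}\Psi$. Dividing by $\E[\tau_*]$ proves \eqref{eq:w2}.
\end{proof}

\begin{corollary}\label{cor:rough}
Let $t_0\in\cT$ and $0<h<\overline r-a(t_0)$. Then
\[
\inf_{t_0\le t<T}b(t,a(t)+h)>0\qquad\text{and}\qquad\lim_{t\uparrow T}b(t,a(t)+h)=K .
\]
\end{corollary}
\begin{proof}
Take $J=[0,a(t_0)+h]$ and a small $\eps$. If $b(t,a(t)+h)<x\le Ke^{-\eps}$, then \eqref{eq:w2} and $\Psi(\cdot,\cdot,x')\le x'$ give $h\le C_\eps x$. This proves the first claim. For $x=Ke^{-\eps}$ and $R=\max J+\eps$,
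\[
\sup_{Q_\eps(t,a(t)+h,x)}\Psi\le K\,\E\Big[\sup_{s\le T-t}(M_s-D^R_s)^+\Big]\longrightarrow0\qquad\text{as }t\uparrow T .
\]
So \eqref{eq:w2} fails for $t$ near $T$, which forces $b(t,a(t)+h)\ge Ke^{-\eps}$. Let $\eps\downarrow0$.
\end{proof}

\begin{proposition}\label{prop:lip}
The function $b$ is positive and locally Lipschitz on $\{r>a(t)\}$.
\end{proposition}
\begin{proof}
The set is open in $[0,T)\times\cI$ by Proposition \ref{prop:a}, and $b>0$ there by Corollary \ref{cor:rough}. Fix a compact rectangle $U$ in it. On $U$ both $b$ and $r-a(t)$ are bounded away from zero. Let $(t,r)\in U$, and let $(t',r')\in U$ be either $(t,r+h)$ or $(t+h,r)$, with $h>0$. Suppose that $b(t,r)<x<b(t',r')$ and put $q:=b(t',r')/x>1$. We claim that, with $\tau_*=\tau_*(t,r,x)$,
\begin{equation}\label{eq:q}
u(t',r',qx)-u(t,r,x)\ge(q-1)\Psi(t,r,x)-Ch\,\E[\tau_*].
\end{equation}
The left-hand side is negative, so \eqref{eq:q} and \eqref{eq:w1} give $q-1\le Ch$. Letting $x\downarrow b(t,r)$ then yields $b(t',r')-b(t,r)\le CKh$, as required.

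\emph{Increment in $r$.} Use $\tau_*$ in the formula \eqref{eq:u} for $u(t,r+h,qx)$. Lemma \ref{lem:disc} and the inequality $(qxM-KD^{r+h})^+\ge q(xM-KD^r)^+$ give \eqref{eq:q}. The same argument with $h=0$ shows that, on all of $\cO$,
\begin{equation}\label{eq:q0}
u(t,r,qx)-u(t,r,x)\ge(q-1)\Psi(t,r,x).
\end{equation}

\emph{Increment in $t$.} Take the radius $\eps$ smaller than the distance from $U$ to $\{t=T\}$, and put $\eta:=\tau_*\wedge\zeta$. By the supermartingale and martingale properties, the left-hand side of \eqref{eq:q} is at least
\[
\E\Big[D_\eta\big(u(t+h+\eta,r_\eta,qX_\eta)-u(t+\eta,r_\eta,X_\eta)\big)\Big].
\]
On $\{\tau_*<\zeta\}$ the subtracted term vanishes, so the difference is non-negative. On $\{\zeta\le\tau_*\}$ the arguments lie in a fixed compact subset of $\cO$. There the Lipschitz continuity of $u$ and \eqref{eq:q0} bound the difference below by $(q-1)\Psi(t+\zeta,r_\zeta,X_\zeta)-Ch$. Now \eqref{eq:markov} and Lemma \ref{lem:loc} give \eqref{eq:q}.
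\end{proof}

\section{Asymptotics at the critical rate}\label{sec:asy}

We add to the log-price a function of the rate, chosen so that the martingale part is Gaussian. For the process started at time $t$, put $Y_s:=\log X_s+H(t+s,r_s)$. For each of the three choices below, It\^o's formula gives
\begin{equation}\label{eq:Y}
Y_s=Y_0+\int_0^sn(t+q,r_q)\,dq+N_s,\qquad N_s:=\int_0^sf(t+q)\,dW_q+\bs Z_s,
\end{equation}
where $f$ is deterministic and Lipschitz.
\begin{itemize}
\item[(A)] In any model: $H=0$, $f=\rho\sigma$ and $n=r-\sigma^2/2$.
\item[(B)] In any model: $H=-\rho\sigma F(r)$, $f=0$ and $n=r-\rho\sigma\mu(r)-\sigma^2/2$.
\item[(V)] In the Vasicek model: $H=\gamma(t)r$ and $n=\chi(t)r+\kappa\theta\gamma(t)-\sigma^2/2$, with $\gamma$, $f$ and $\chi$ as in \eqref{eq:gam}.
\end{itemize}
Case (B) follows from \eqref{eq:lamp}. For (V), note that $f=\rho\sigma+\beta\gamma$, and that $g'=\kappa g-1$ implies $1+\gamma'-\kappa\gamma=\chi$ almost everywhere. Moreover $\chi\ge0$, because $\rho\sigma+\beta g>0$ and $g<1/\kappa$ imply $1+\kappa\rho\sigma/\beta>0$.

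In all three cases $H$ is continuous and $H(T,0)=0$. The function $n$ is locally bounded, and continuous in $r$ uniformly in time. For $t\in\cT$ define
\begin{equation}\label{eq:const}
\begin{gathered}
\Sigma(t)^2:=\int_t^T(\bs^2+f^2)\,ds,\qquad j(t):=\int_t^Tf\,(f-\rho\sigma)\,ds,\\
m(t):=H(t,a(t))+\int_t^Tn(s,a(s))\,ds-j(t).
\end{gathered}
\end{equation}
In cases (A) and (B) we have $j=0$. In case (V) we have $f(f-\rho\sigma)=\beta gf$, so \eqref{eq:const} agrees with \eqref{eq:Sig} and \eqref{eq:m}.

Fix a compact interval $\cT_0=[t_0,t_1]\subset\cT$. All estimates below are uniform in $t\in\cT_0$. We often omit the arguments of $\Sigma$, $j$, $m$ and $\lambda$. We write $\omega(\eps)$ for non-negative quantities that tend to zero with $\eps$ and do not depend on $t$, $h$ or $x$.

\subsection{Lower bound}

\begin{proposition}\label{prop:low}
In any of the three cases, suppose that $n(s,\cdot)$ is non-decreasing for every $s$ and that $H(T,\cdot)$ is non-increasing. Then
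\[
\liminf_{h\downarrow0}\ \inf_{t\in\cT_0}\ b(t,a(t)+h)\,e^{m(t)+\Sigma(t)\lambda(h)}\ge K .
\]
\end{proposition}
\begin{proof}
\emph{Step 1: set-up.} Fix a small $\eps>0$. By Corollary \ref{cor:rough} there are $x_0>0$ and $0<\delta<\min\{\eps,(T-t_1)/2\}$ such that
\begin{equation}\label{eq:floor}
b(s,a(s)+\eps)\ge x_0\ \text{ on }[t_0,T),\qquad b(s,a(s)+\eps)\ge Ke^{-\eps}\ \text{ on }[T-\delta,T).
\end{equation}
Choose $\eps'\in(0,\delta)$ with $a(t)+2\eps'<a(t+\eps')+\eps$ for all $t\in\cT_0$. Let $h\le\eps'$, let $x=Ke^{-L}$ with $L$ large, and take
\[
(t',r',x')\in Q_{\eps'}(t,a(t)+h,x).
\]
Then $t'<T-\delta$ and $r'<a(t')+\eps$. Start the process from $(t',r',x')$, and define $Y$ and $N$ by \eqref{eq:Y} with $t'$ in place of $t$. Put $S:=T-t'$ and $d\tilde\P:=M_T\,d\P$. Then
\begin{equation}\label{eq:share}
\Psi(t',r',x')\le x'\,\tilde\P(E),\qquad E:=\{\tau_*=S,\ X_S>K\}.
\end{equation}
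By Girsanov's theorem, $\tilde N_s:=N_s-\int_{t'}^{t'+s}(\rho\sigma f+\bs^2)\,dq$ is a $\tilde\P$-martingale. Its quadratic variation at $S$ is at most $\Sigma^2=\Sigma(t)^2$.

\emph{Step 2: on $E$ the martingale $\tilde N$ becomes large.} Let
\[
\eta:=\inf\{s\ge0:r_s\ge a(t'+s)+\eps\}\wedge S ,
\]
and work on $E$. If $\eta<S$, then $r_\eta=a(t'+\eta)+\eps$. The option has not been exercised at that time, so $X_\eta>b(t'+\eta,r_\eta)$ and \eqref{eq:floor} applies. If $\eta=S$, then $X_\eta>K$ and $r_\eta\le\eps$, so $H(T,r_\eta)\ge H(T,\eps)$. Since $a(T)=0$ and $H(T,0)=0$, we conclude that
\[
Y_\eta\ge\log K-\omega(\eps)\ \text{ if }t'+\eta\ge T-\delta,\qquad Y_\eta\ge-C_\eps\ \text{ otherwise}.
\]
The monotonicity of $n$ and \eqref{eq:Y} give
\[
\tilde N_\eta\ge Y_\eta-\log x'-H(t',r')-\int_{t'}^{t'+\eta}\big[n(s,a(s)+\eps)+\rho\sigma f(s)+\bs^2\big]ds .
\]
By \eqref{eq:const},
\[
m+\Sigma^2=H(t,a(t))+\int_t^T\big[n(s,a(s))+\rho\sigma f(s)+\bs^2\big]ds .
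\]
Hence on $E$ one of the following holds:
\begin{itemize}
\item $\tilde N_\eta\ge L-m-\Sigma^2-\omega(\eps)$ and $\langle\tilde N\rangle_\eta\le\Sigma^2$;
\item $\tilde N_\eta\ge L-C_\eps$ and $\langle\tilde N\rangle_\eta\le\Sigma^2-\bs^2\delta$.
\end{itemize}

\emph{Step 3: conclusion.} For $y,V>0$ the exponential martingale inequality gives $\tilde\P(\tilde N_\eta\ge y,\ \langle\tilde N\rangle_\eta\le V)\le e^{-y^2/(2V)}$. For large $L$ the resulting bound for the second alternative is smaller than that for the first. Put $z:=L-m-\omega(\eps)$. Then $x'\le Ce^{-z}$, and \eqref{eq:share} yields
\[
\Psi(t',r',x')\le Ce^{-z}\exp\Big(-\frac{(z-\Sigma^2)^2}{2\Sigma^2}\Big)\le C\exp\Big(-\frac{z^2}{2\Sigma^2}\Big).
\]
Choose $L$ so that $z=\Sigma\lambda(h)+\eps$. Since $e^{-\lambda^2/2}=h$,
\[
\sup_{Q_{\eps'}(t,a(t)+h,x)}\Psi\le Che^{-\eps\lambda/\Sigma}=o(h).
\]
For small $h$ this is incompatible with \eqref{eq:w2}. Therefore
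\[
b(t,a(t)+h)\ge x=K\exp\big(-m-\Sigma\lambda-\eps-\omega(\eps)\big).
\]
Let $h\downarrow0$ and then $\eps\downarrow0$.
\end{proof}

\subsection{Upper bound}

\begin{proposition}\label{prop:up}
In cases {\rm(B)} and {\rm(V)},
\[
\limsup_{h\downarrow0}\ \sup_{t\in\cT_0}\ b(t,a(t)+h)\,e^{m(t)+\Sigma(t)\lambda(h)}\le K .
\]
If $\rho\le0$ and $\underline r>-\infty$, the same holds in case {\rm(A)} with $m(t)$ replaced by $(\underline r-\sigma^2/2)(T-t)$.
\end{proposition}
\begin{proof}
In case (A), $m$ denotes the replacement value throughout this proof.

\emph{Step 1: a sufficient condition for waiting.} Fix a small $\eps>0$, let $h<\min\{\eps,d_\eps\}$ and put $S:=T-t$. Start $(r,X)$ from $(a(t)-h,x)$ and write $\tau_0=\tau_0(t,a(t)-h)$. We use this stopping time in the formula \eqref{eq:u} for $u(t,a(t)+h,x)$. By Lemmas \ref{lem:disc} and \ref{lem:hopf},
\[
\E[D^{a(t)+h}_{\tau_0}]\ge\E[D^{a(t)-h}_{\tau_0}]-C_\eps h^2\ge1-C_\eps h^2 .
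\]
Since $D^{a(t)+h}\le D^{a(t)-h}=:D$, it follows that
\begin{equation}\label{eq:crit}
u(t,a(t)+h,x)\ge\Phi-C_\eps h^2,\qquad \Phi:=\E\big[\ind_{\{r_s<a(t+s)\ \forall s\le S\}}D_S(X_S-K)^+\big].
\end{equation}

\emph{Step 2: a shift of the noise.} For $p>0$, let $\hat r$, $\hat X$ and $\hat D$ be the processes with the same initial values driven by
\[
\hat W_s:=W_s+p\int_0^sf(t+q)\,dq,\qquad \hat Z_s:=Z_s+p\bs s .
\]
By the Cameron--Martin theorem,
\begin{equation}\label{eq:CM}
\Phi=\E\Big[\ind_{\{\hat r_s<a(t+s)\ \forall s\le S\}}\hat D_S(\hat X_S-K)^+e^{-pN_S-p^2\Sigma^2/2}\Big].
\end{equation}
The shifted processes satisfy \eqref{eq:Y} with $N_S$ replaced by $N_S+p\Sigma^2$. We claim that, on the event $G$ of Lemma \ref{lem:hopf},
\begin{equation}\label{eq:claim}
\hat r\le r,\qquad \hat D_S\ge C^{-1}e^{-pj},\qquad \log\hat X_S\ge\log x+m+j+N_S+p\Sigma^2-\omega(\eps),
\end{equation}
with $C$ and $\omega$ independent of $p$.

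In case (B) we have $\hat r=r$. The claim follows from \eqref{eq:Y} and \eqref{eq:const}, because $|r_s-a(t+s)|<\eps$ on $G$.

In case (V) we have $\hat r=r+p\psi$, where
\[
\psi(s):=\beta\int_0^se^{-\kappa(s-q)}f(t+q)\,dq\le0,\qquad\int_0^S\psi(s)\,ds=\int_t^T\beta gf\,ds=j .
\]
This gives the first two inequalities. If $\chi(t+s)\ne0$, then $f=0$ on $[t,t+s]$, because $g$ is decreasing. Hence $\chi(t+s)\psi(s)=0$ for all $s$. Also $\gamma(T)\psi(S)=0$, since $\gamma(T)=0$ for $\rho\le0$ and $f\equiv0$ for $\rho\ge0$. Thus $n(t+s,\hat r_s)=n(t+s,r_s)$ and $H(T,\hat r_S)=H(T,r_S)$. The third inequality follows as in case (B).

In case (A) the drift of $\hat r$ is $\alpha+p\rho\sigma\beta\le\alpha$. The comparison theorem gives $\hat r\le r$ and hence $\hat D_S\ge D_S$. The law of $\hat r$ on $[0,S]$ is equivalent to that of $r$, so $\hat r>\underline r$. The third inequality then follows from \eqref{eq:Y}. This proves \eqref{eq:claim}.

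\emph{Step 3: conclusion.} By \eqref{eq:lamp}, $\sup_{s\le S}|W_s|\le C$ on $G$. Since $f$ is Lipschitz, integration by parts shows that $|\int_0^Sf(t+s)\,dW_s|\le C$ on $G$. The event $G$ depends only on $W$, and $\bs>0$. Conditioning on $W$, we find that $G':=G\cap\{0\le N_S\le\eps\}$ satisfies $\P(G')\ge C_\eps^{-1}h$.

Define $p$ and $x$ by
\[
p\Sigma^2=\Sigma\lambda-j-2\eps,\qquad x=K\exp\big(-m-\Sigma\lambda+3\eps+\omega(\eps)\big),
\]
with $\omega$ as in \eqref{eq:claim}. For small $h$ we have $p>0$. On $G'$ the indicator in \eqref{eq:CM} equals one and $\hat X_S\ge Ke^\eps$. Hence
\begin{align*}
\Phi&\ge C_\eps^{-1}h\exp\Big(-p(j+\eps)-\frac{p^2\Sigma^2}2\Big)\ge C_\eps^{-1}h\exp\Big(-\frac{(p\Sigma^2+j+\eps)^2}{2\Sigma^2}\Big)\\
&=C_\eps^{-1}h\exp\Big(-\frac{(\lambda-\eps/\Sigma)^2}2\Big)\ge C_\eps^{-1}h^2e^{\eps\lambda/\Sigma}.
\end{align*}
By \eqref{eq:crit}, $u(t,a(t)+h,x)>0$ for small $h$, that is, $b(t,a(t)+h)<x$. Let $h\downarrow0$ and then $\eps\downarrow0$.
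\end{proof}

\subsection{Proofs of the main results}\label{sec:end}

\begin{proof}[Proof of Theorem \ref{thm:cont}]
Part (i) is contained in Propositions \ref{prop:a} and \ref{prop:speed}. By \eqref{eq:uw}, $b=0$ on the open set $\{w>0\}=\{r<a(t)\}$. By Proposition \ref{prop:lip}, $b$ is positive and locally Lipschitz on $\{r>a(t)\}$. For $t\in\cT$, monotonicity and Proposition \ref{prop:up} in case (B) give $b(t,a(t))=0$. A non-negative upper semicontinuous function is continuous at its zeros, so $b$ is continuous everywhere. Finally, $c(t,x)\le r$ if and only if $x\le b(t,r)$, which gives $c(t,0+)=a(t)$.
\end{proof}

\begin{proof}[Proof of Theorems \ref{thm:gen} and \ref{thm:vas}]
First let $b_h=b(t,a(t)+h)$. The lower bound in \eqref{eq:two} is Proposition \ref{prop:low} in case (A), where $\Sigma=\sigma\sqrt{T-t}$. The upper bound is Proposition \ref{prop:up} in case (B), where $\Sigma=\bs\sqrt{T-t}$. Theorem \ref{thm:gen}(i) follows from the last assertion of Proposition \ref{prop:up}. Under the hypotheses of Theorem \ref{thm:gen}(ii), both propositions apply in case (B). In the Vasicek model $\cT=[0,T)$, and both apply in case (V) because $\chi\ge0$ and $\gamma(T)\le0$.

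Now let $b_h=b(t+h,a(t))$. Then $b_h=b(t+h,a(t+h)+h')$, where $h':=a(t)-a(t+h)\asymp h$ by Theorem \ref{thm:cont}(i). Hence $\lambda(h')-\lambda(h)\to0$. In every case $m$ is continuous and $\Sigma$ is locally Lipschitz on $\cT$. Since $h\lambda(h)\to0$,
\[
m(t+h)+\Sigma(t+h)\lambda(h')=m(t)+\Sigma(t)\lambda(h)+o(1).
\]
Propositions \ref{prop:low} and \ref{prop:up} are locally uniform in time, so the same conclusions hold.
\end{proof}

\appendix

\section{Proof of Lemma \ref{lem:hopf}}\label{app}

We use the support theorem in the following form \citep[Ch.~I, Thm.~8.5]{Bass}. Let $\xi$ solve a one-dimensional stochastic differential equation whose drift, diffusion coefficient and reciprocal diffusion coefficient are bounded. Let $\varphi$ be continuous on $[0,T]$ with $\varphi(0)=\xi_0$, and let $\delta>0$. Then $\P(\sup_{s\le T}|\xi_s-\varphi(s)|<\delta)$ has a positive lower bound which depends only on $\delta$, $T$, the three bounds and the modulus of continuity of $\varphi$.

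Below, the rate is followed only while it lies in the compact interval $[-\eps,\max_{\cT_0}a]\subset\cI$. There $\alpha$, $\beta$ and $1/\beta$ are bounded, so the theorem applies after modifying the coefficients elsewhere. Write $\cT_0=[t_0,t_1]$.

\emph{The expected stopping time.} Put $y_s:=a(t)-r_s$, so that $y_0=h$. Let $\eta$ be the exit time of $y$ from $(0,1/(2A))$, where $A>1/\eps$ and $h<1/(2A)$. Up to $\eta$ the process $y_s-Ay_s^2$ is non-negative and has drift
\[
-\alpha(r_s)(1-2Ay_s)-A\beta(r_s)^2,
\]
which is at most $-1$ if $A$ is large. Optional sampling gives
\[
\E[\eta]+\frac1{4A}\,\P\Big(y_\eta=\frac1{2A}\Big)\le h .
\]
If $y_\eta=0$, then $\tau_0\le\eta$, because $a$ is non-increasing. Hence $\E[\tau_0]\le(1+4AT)h$.

\emph{Moving away from the critical rate.} Let $\Lambda$ be a Lipschitz constant of $a$ on $[t_0,(t_1+T)/2]$. Choose $0<\delta<(T-t_1)/2$ with $\Lambda\delta<\eps/4$. Now put $y_s:=a(t)-\Lambda s-r_s$. For a new constant $A>4/\eps$ and $h<1/A$, let $\eta$ be the exit time of $y$ from $(0,1/A)$, capped at $\delta$. Consider
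\[
\phi(s,y):=y\,(1+Ay-2s/\delta),\qquad(s,y)\in[0,\delta]\times[0,1/A].
\]
Up to $\eta$ the drift of $\phi(s,y_s)$ is at least $A\beta(r_s)^2-3|\Lambda+\alpha(r_s)|-2/(A\delta)$, which is non-negative if $A$ is large. We have $\phi\le2/A$ everywhere, $\phi\le0$ when $y=0$ or $s=\delta$, and $\phi(0,h)\ge h$. Optional sampling gives
\[
\P(y_\eta=1/A)\ge Ah/2 .
\]
On this event, for all $s\le\eta$,
\[
0<y_s\le a(t+s)-r_s\le y_s+\Lambda s<\eps/2 .
\]
In particular $\Delta:=a(t+\eta)-r_\eta$ lies in $[1/A,\eps/2)$.

\emph{Following the critical rate.} The function $a$ is uniformly continuous on $[t_0,T]$, and we extend it by zero after $T$. By the strong Markov property and the support theorem, on $\{y_\eta=1/A\}$ the conditional probability given $\cF_\eta$ that
\[
|a(t+s)-r_s-\Delta|<\frac1{2A}\qquad\text{for all }s\in[\eta,T-t]
\]
is bounded below, independently of $t$ and $h$. When this happens, $1/(2A)<a(t+s)-r_s<\eps$ on $[\eta,T-t]$, and in particular $r_{T-t}<-1/(2A)$. Hence $\P(G)\ge d_\eps h$ for a sufficiently small $d_\eps$. \qed

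\begin{thebibliography}{99}

\bibitem[Barles et~al.(1995)]{BBRS}
Barles, G., Burdeau, J., Romano, M. and Samsoen, N. (1995). Critical stock price near expiration. \emph{Math. Finance} 5, 77--95.

\bibitem[Bass(1998)]{Bass}
Bass, R.~F. (1998). \emph{Diffusions and Elliptic Operators}. Springer.

\bibitem[Battauz and Rotondi(2022)]{BR}
Battauz, A. and Rotondi, F. (2022). American options and stochastic interest rates. \emph{Comput. Manag. Sci.} 19, doi:10.1007/s10287-022-00427-x.

\bibitem[Cai et~al.(2022)]{CDP}
Cai, C., De Angelis, T. and Palczewski, J. (2022). The American put with finite-time maturity and stochastic interest rate. \emph{Math. Finance} 32, doi:10.1111/mafi.12361. Statements are numbered as in the revised version of arXiv:2104.08502.

\bibitem[Cai et~al.(2023)]{CDP2}
Cai, C., De Angelis, T. and Palczewski, J. (2023). On the continuity of optimal stopping surfaces for jump-diffusions. \emph{SIAM J. Control Optim.} 61, 1513--1531.

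\bibitem[De Angelis and Stabile(2019)]{DS}
De Angelis, T. and Stabile, G. (2019). On Lipschitz continuous optimal stopping boundaries. \emph{SIAM J. Control Optim.} 57, 402--436.

\bibitem[Detemple and Tian(2002)]{DT}
Detemple, J. and Tian, W. (2002). The valuation of American options for a class of diffusion processes. \emph{Management Sci.} 48, 917--937.

\bibitem[Eisenberg(2018)]{Eis}
Eisenberg, J. (2018). Unrestricted consumption under a deterministic wealth and an Ornstein--Uhlenbeck process as a discount rate. \emph{Stoch. Models} 34, 139--153.

\bibitem[Jeon et~al.(2026)]{JKO}
Jeon, J., Kim, T. and Oh, J. (2026). Interior smoothness and zero-variance geometry for finite-maturity Heston American puts. arXiv:2610.20000.

\bibitem[Karatzas and Shreve(1998)]{KS}
Karatzas, I. and Shreve, S.~E. (1998). \emph{Methods of Mathematical Finance}. Springer.

\bibitem[Kim et~al.(2026)]{KJO}
Kim, T., Jeon, J. and Oh, J. (2026). Sharp asymptotics for a free boundary touching a degenerate boundary: the perpetual Heston put. arXiv:2610.29253.

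\bibitem[Knessl(2001)]{Kne}
Knessl, C. (2001). A note on a moving boundary problem arising in the American put option. \emph{Stud. Appl. Math.} 107, 157--183.

\bibitem[Laurence and Salsa(2009)]{LS}
Laurence, P. and Salsa, S. (2009). Regularity of the free boundary of an American option on several assets. \emph{Comm. Pure Appl. Math.} 62, 969--994.

\bibitem[Peskir(2019)]{Pes}
Peskir, G. (2019). Continuity of the optimal stopping boundary for two-dimensional diffusions. \emph{Ann. Appl. Probab.} 29, 505--530.

\end{thebibliography}

\end{document}
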